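# The Price of Model Mismatch in Kernel-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes guard against two kinds of error: a mismatch between the training and test environments, and the error $\epsilon$ of a value function approximator. Without mismatch, the robust solution for state aggregation is known to lose only $O(\frac{\epsilon}{1-\gamma})$. We determine what becomes of this guarantee when both errors are present and the planner can inspect only part of the state space. For every family of uncertainty sets that preserves the nominal support and ignores state labels, the minimax loss is, up to logarithmic factors,
$$\frac{\epsilon}{1-\gamma}\Big(1+\frac{\rho}{1-\gamma}\Big),$$
where $\rho$ is the squared Hellinger radius of the sets. The upper bound extends to all kernel averagers and is attained by replanning during deployment. Every policy that is trained and then frozen can be worse by nearly a factor $\frac1{1-\gamma}$. For Lipschitz values in dimension $d$, robustness multiplies the number of states that must be inspected by essentially $(1+\frac{\rho}{1-\gamma})^d$.

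## 1. Introduction

We study planning in robust Markov decision processes (MDPs) whose state spaces are too large to enumerate. The value function is represented by a kernel averager (Gordon, 1995; Tsitsiklis & Van Roy, 1996), of which state aggregation is the simplest example. We assume only that the optimal robust value can be approximated within $\epsilon$. Throughout, $H=1/(1-\gamma)$ is the effective horizon.

Robust MDPs were introduced to handle model mismatch (Nilim & El Ghaoui, 2005; Iyengar, 2005). Petrik & Subramanian (2014) found a second use for them. If an adversary chooses among the members of each aggregate state, the policy loss falls from $O(\epsilon H^2)$ to $O(\epsilon H)$. Lim & Autef (2019) extended this to kernel averagers, with an additional smoothness term. They argued that function approximation amplifies model mismatch, and they tested their policies in mismatched environments. Their theorem, however, has no mismatch, and it minimizes over all member states. It leaves open how large the amplification is, and whether the $O(\epsilon H)$ bound survives it.

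We answer both questions. The table gives our results for state aggregation with $\epsilon\le 1/H$. Except in the first row, the planner has a sufficiently large polynomial budget of $N$ queries.

| Planner | Uncertainty sets | Minimax loss |
|---|---|---|
| Unlimited queries | any | $O(\epsilon H)$ |
| Replanning | support-preserving, radius $\rho$ | $\tilde\Theta(\epsilon H(1+\rho H))$ |
| Frozen | the same, with $\rho H\ge C\ln (N+H)$ | $\tilde\Theta(\epsilon H^2)$ |
| Frozen | 1-norm balls of radius $\beta$ on the nominal support | $\tilde\Theta(\epsilon H(1+H\min\{1,\beta H\}))$ |
| Replanning | unrestricted 1-norm balls | $O(\epsilon H)$ |

On the algorithmic side, we show that each unit of discounted squared Hellinger distance between the two environments costs $O(\epsilon H)$. The algorithm simulates only the nominal model. For Kullback–Leibler (KL) and $\chi^2$ balls with bounded branching, a second algorithm is optimal up to a constant factor, including the dependence on $N$.

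The lower bounds apply to all planners, including randomized and non-stationary ones. In the hard instances, the training and test environments have the same optimal values and the same optimal policies. The mismatch is therefore harmless to an exact solver, and the additional loss comes entirely from its interaction with approximation.

### 1.1. Related works

Tamar et al. (2014) and Roy et al. (2017) analyze robust MDPs with function approximation and obtain error bounds quadratic in $H$. For zero-sum Markov games with $\epsilon$-accurate aggregation, Ishibashi et al. (2025) bound the duality gap by $12\epsilon H^3$. We know of no earlier lower bound that couples the approximation error with the uncertainty radius.

Without mismatch, loss linear in $H$ was obtained by Van Roy (2006), and from finitely many samples by Dong et al. (2019). Efroni et al. (2020) obtain it for real-time dynamic programming (Barto et al., 1995) and show that lookahead reduces it further. Our update rule and our use of lookahead follow that line of work. Testing Bellman consistency by rollouts appears in Weisz et al. (2021). Herremans et al. (2026) report experimentally that rollouts at inference time improve robustness.

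For tabular problems, Shi et al. (2023) show that total variation balls never increase the sample complexity, whereas $\chi^2$ balls of radius $\beta$ increase it by a factor of at least $1+\beta H$. Yang et al. (2026) treat average rewards, and Ramesh et al. (2023) treat large state spaces through a Gaussian process model of the dynamics. These results concern estimation error. In our setting the factor $1+\rho H$ multiplies the approximation error, which is why it is raised to the power of the dimension.

Hiding a reward among exponentially many states is a standard device in lower bounds (e.g. Du et al., 2020). Our construction also hides states that nature can reach by encoding a message in the transition noise.

## 2. Problem setup

Let $S$ and $A$ be finite. None of our upper bounds depends on $|S|$. After a shift and a scaling, rewards lie in $[-1,0]$. Each pair $(s,a)$ has a compact uncertainty set $\mathcal U_{s,a}$ of pairs $(r,q)$, where $r$ is a reward and $q$ is a next-state distribution. This set contains a *nominal* pair $(r(s,a),p(s,a))$. The robust Bellman operator is
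$$(\mathcal Tv)(s)=\max_a\min_{(r,q)\in\mathcal U_{s,a}} r+\gamma\langle q,v\rangle .$$
It is monotone, satisfies $\mathcal T(v+c\mathbf 1)=\mathcal Tv+\gamma c\mathbf 1$, and maps $[-H,0]^S$ to itself. Its unique fixed point $v^*$ is the optimal robust value.

A *test environment* chooses $(r_t,q_t)\in\mathcal U_{s_t,a_t}$ at each time $t$, as a function of the past. The *loss* from the initial state $s_0$ is
$$v^*(s_0)-\mathbb E\sum_{t\ge0}\gamma^t r_t .$$

### 2.1. Kernel averager

A kernel averager is a row-stochastic $|S|\times m$ matrix $\Phi$. The members of abstract state $j$ form the set $M(j)=\{s:\Phi_{s,j}>0\}$, and we fix a representative $i_j\in M(j)$. Following Lim & Autef (2019), we assume that some $w_0\in\mathbb R^m$ satisfies
$$\|v^*-\Phi w_0\|_\infty\le\epsilon,\qquad |w_0(j)-w_0(j')|\le L_0\ \text{ whenever } M(j)\cap M(j')\neq\emptyset .$$
It follows that
$$|v^*(s)-w_0(j)|\le\epsilon+L_0\quad\text{for } s\in M(j). \tag{1}$$
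Write $\xi=2\epsilon+L_0>0$ and $\Delta=\xi H$. The bound of Lim & Autef is $\Delta$. For state aggregation, $\Phi$ is binary and $L_0=0$.

### 2.2. Measuring mismatch

Let $D(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2\le2$, and write $p_t=p(s_t,a_t)$. The *mismatch* of a run is
$$\mathcal M=\mathbb E\sum_{t\ge0}\gamma^tD(p_t,q_t).$$

An *uncertainty rule* $U$ assigns to each finitely supported $p$ a compact set $U(p)\ni p$ of distributions on the support of $p$, in a way that commutes with relabeling. It generates the sets $\mathcal U_{s,a}=\{r(s,a)\}\times U(p(s,a))$. Its *radius* is
$$\rho=\sup_p\ \sup_{q\in U(p)}D(p,q),$$
so that $\mathcal M\le\rho H$. For $0<\beta\le1$, the usual examples have $\rho$ of order $\beta$.

- The 1-norm ball of radius $\beta$ on the nominal support, used in Algorithm 2 of Lim & Autef, has $\beta/2\le\rho\le\beta$. Indeed $D(p,q)\le\|p-q\|_1$, and we may take $p=(\beta/2,1-\beta/2)$ and $q=(0,1)$.
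- The balls $\mathrm{KL}(q\|p)\le\beta$ and $\chi^2(q\|p)\le\beta$ have $\beta/4\le\rho\le\beta$. Indeed $\frac14\|p-q\|_1^2\le D\le \mathrm{KL}\le\chi^2$, and we may take $p=(\frac12,\frac12)$ and $q=(\frac{1+\sqrt\beta}2,\frac{1-\sqrt\beta}2)$.

### 2.3. Planners

A planner knows $S$, $A$, $\gamma$, $\Phi$ and $s_0$. A *query* at $s$ reveals the nominal pairs and uncertainty sets of all actions at $s$. The planner receives this information for free at the state it occupies, as a greedy policy requires.

A planner with *budget* $N$ may make $N$ further queries, at any states and at any times. It is *frozen* if it makes all of them before its first action. In either case it may be randomized and may use the entire history. Lower bounds in this model also apply to planners that receive only sampled transitions.

## 3. Robust Solution

The solution of Lim & Autef sets $w(j)$ to the smallest backup over all members of $j$. We use only the members that have been encountered, and we revise $w$ when the test environment leads to a worse one.

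Fix a tolerance $\eta>0$. A state $s$ is *violated* by $w$ if $w(j)>(\mathcal T\Phi w)(s)+\eta$ for some $j$ with $s\in M(j)$. A *repair* at a violated state $s$ is the simultaneous update
$$w(j)\leftarrow\min\{w(j),(\mathcal T\Phi w)(s)\}\quad\text{for all } j \text{ with } s\in M(j).$$
We call $w$ *valid* if it is obtained from $\mathbf 0$ by repairs and violates no representative.

**Lemma 1.** *Every $w$ obtained from $\mathbf 0$ by repairs satisfies $w\ge w_0-(\Delta-\epsilon)\mathbf 1$. Every valid $w$ also satisfies $w\le w_0+(\Delta-\epsilon+\eta H)\mathbf 1$.*

*Proof.* The first inequality holds for $w=\mathbf 0$, by (1) and $v^*\le0$. If it holds for $w$, then $\Phi w\ge v^*-\Delta\mathbf 1$. Hence, for $s\in M(j)$,
$$(\mathcal T\Phi w)(s)\ge v^*(s)-\gamma\Delta\ge w_0(j)-\epsilon-L_0-\gamma\Delta=w_0(j)-(\Delta-\epsilon).$$
So repairs preserve it.

Now let $w$ be valid, and let $x=w(j)-w_0(j)$ be the largest coordinate of $w-w_0$. Then $\Phi w\le v^*+(\epsilon+x)\mathbf 1$. Since $i_j$ is not violated,
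$$w(j)\le\eta+v^*(i_j)+\gamma(\epsilon+x)\le\eta+w_0(j)+\epsilon+L_0+\gamma(\epsilon+x).$$
This gives $x\le\Delta-\epsilon+\eta H$. □

Put $W=2\Delta+\eta H$. By Lemma 1, any valid $w$ and $w'$ satisfy
$$\Phi w\ge v^*-\Delta\mathbf 1,\qquad \|w-w'\|_\infty\le W,\qquad \Phi w\le\mathcal T\Phi w+W\mathbf 1. \tag{2}$$

Let $\pi_w$ be a greedy policy, attaining the maximum in $\mathcal T\Phi w$. With unlimited queries we could repair until no state is violated. We would then have $\Phi w\le \mathcal T\Phi w+\eta\mathbf 1$, and $\pi_w$ would lose at most $\Delta+\eta H$ in every test environment. With few queries we can only make violated states unlikely under the nominal model.

Define $u_w(s)=\mathbb E[\gamma^{\tau}]$, where $\tau\ge0$ is the first time at which the nominal chain of $\pi_w$, started at $s$, occupies a violated state. A *$\theta$-planning step at $s$* is a randomized procedure that applies further repairs and returns a valid $w$ with two properties:

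- $s$ is not violated by $w$;
- $\mathbb E[u_w(s)]\le\theta$, conditionally on the past.

Section 4.1 implements it. The agent proceeds as follows.

1. Start from $w=\mathbf 0$ and perform a planning step at $s_0$.
2. At each time $t\ge1$, if $s_t$ is violated, perform a planning step at $s_t$.
3. At each time $t\ge0$, after any planning, take the action $\pi_w(s_t)$.

The *frozen version* omits step 2.

We must bound how often the test environment reaches a violated state. For a KL ball of radius $\beta$, coupling the two environments gives a rate of order $\sqrt\beta$ per step. The next lemma gives a rate of order $\beta$. Its first part plays the role of the subadditivity of squared Hellinger distance (Jayram, 2009).

**Lemma 2.** *For all distributions $p,q$ and all $u:S\to[0,1]$,*
$$\langle q,f\circ u\rangle\le f(\langle p,u\rangle)+d(p,q) \tag{3}$$
*in each of the following cases:*

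*(a) $f(x)=2x-x^2$ and $d=4D$;*

*(b) $f(x)=\ln(1+x/\theta)/\ln(1+1/\theta)$ and $d(p,q)=\mathrm{KL}(q\|p)/\ln(1+1/\theta)$.*

*Proof.* For (a), let $\mu=\langle p,u\rangle$, $Z=u-\mu$, $y=\langle q,Z^2\rangle^{1/2}$ and $g=\sqrt q-\sqrt p$. We have $q-p=2g\sqrt q-g^2$ and $-Z\le\mu$. By Cauchy–Schwarz,
$$\langle q,Z\rangle=\langle q-p,Z\rangle\le2y\sqrt D+\mu D .$$
Since $f(u)=f(\mu)+2(1-\mu)Z-Z^2$,
$$\begin{aligned}\langle q,f\circ u\rangle-f(\mu)&\le4(1-\mu)y\sqrt D-y^2+2\mu(1-\mu)D\\&\le\big(4(1-\mu)^2+2\mu(1-\mu)\big)D\le4D .\end{aligned}$$
Part (b) is the Donsker–Varadhan inequality $\langle q,\ln F\rangle\le\ln\langle p,F\rangle+\mathrm{KL}(q\|p)$ with $F=1+u/\theta$. □

Let $w^t$ be the vector used to choose $a_t$. Let $I_{t+1}$ indicate that $s_{t+1}$ is violated by $w^t$, and let $\sigma$ be the first time with $I_\sigma=1$. Put $R=\mathbb E\sum_{t\ge1}\gamma^tI_t$.

**Lemma 3.** *Let $(f,d)$ be either pair in Lemma 2, and let $\mathcal D=\mathbb E\sum_t\gamma^td(p_t,q_t)$. With replanning, $(1-f(\theta))R\le f(\theta)+\mathcal D$. In the frozen version, $\mathbb E\gamma^\sigma\le f(\theta)+\mathcal D$.*

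*Proof.* In both cases $f$ is concave and increasing on $[0,1]$, with $f(0)=0$ and $f(1)=1$. In particular $\gamma f(x)\le f(\gamma x)$. Put
$$X_t=f(u_{w^t}(s_t)),\qquad Y_{t+1}=f(u_{w^t}(s_{t+1})).$$
If $s_t$ is not violated by $w^t$, then $u_{w^t}(s_t)=\gamma\langle p_t,u_{w^t}\rangle$. So (3) gives
$$\gamma\,\mathbb E[Y_{t+1}\mid\text{past}]\le X_t+d(p_t,q_t). \tag{4}$$

With replanning, (4) holds at every time. If $I_{t+1}=0$, then $X_{t+1}=Y_{t+1}$. If $I_{t+1}=1$, then $Y_{t+1}=1$, and by Jensen's inequality the planning step gives $X_{t+1}$ conditional mean at most $f(\theta)$. Hence
$$\gamma\,\mathbb EX_{t+1}+\gamma(1-f(\theta))\,\mathbb EI_{t+1}\le\mathbb EX_t+\mathbb E\,d(p_t,q_t).$$
Multiply by $\gamma^t$, sum over $t$, and use $\mathbb EX_0\le f(\theta)$.

In the frozen version, (4) holds on the event $\{\sigma>t\}$. Moreover,
$$Y_{t+1}\mathbb I(\sigma>t)=X_{t+1}\mathbb I(\sigma>t+1)+\mathbb I(\sigma=t+1).$$
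The same summation proves the second claim. □

**Theorem 1.** *Let $\theta\le1/10$. For every kernel averager, every choice of uncertainty sets and every test environment, the replanning agent has*
$$\mathrm{loss}\le\Delta+\eta H+W(3\theta+5\mathcal M).$$
*The frozen version has*
$$\mathrm{loss}\le\Delta+\eta H+WH\min\{1,2\theta+4\mathcal M\}.$$

*Proof.* Let $V_t=\Phi w^t$. With replanning, $s_t$ is not violated by $w^t$ and $a_t$ is greedy. Therefore
$$V_t(s_t)\le(\mathcal TV_t)(s_t)+\eta\le r_t+\gamma\langle q_t,V_t\rangle+\eta .$$
By (2), we have $V_t(s_{t+1})\le V_{t+1}(s_{t+1})+WI_{t+1}$ and $V_0(s_0)\ge v^*(s_0)-\Delta$. Taking expectations and summing with weights $\gamma^t$ gives
$$\mathrm{loss}\le\Delta+\eta H+WR. \tag{5}$$
Apply Lemma 3 with pair (a). Since $f(\theta)\le2\theta\le1/5$, we obtain $R\le3\theta+5\mathcal M$.

In the frozen version, $V_0(s_t)-(\mathcal TV_0)(s_t)$ is at most $\eta$ for $t<\sigma$. By (2), it is at most $W$ afterwards. The loss is thus at most $\Delta+\eta H+WH\,\mathbb E\gamma^\sigma$, and Lemma 3 applies again. □

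When $\mathcal M=0$ and $\eta,\theta\to0$, we recover the bound $\Delta$ of Lim & Autef. With $\eta=\xi$ and $\theta=1/10$,
$$\mathrm{loss}\le3\Delta(1+5\mathcal M). \tag{6}$$
This bound depends on the mismatch actually encountered, which may be much smaller than $\rho H$. With $\eta=\xi$ and $\theta=1/(10H)$, the frozen version loses $O(\Delta(1+H\min\{1,\mathcal M\}))$.

The factor $1+\mathcal M$ disappears if nature may move mass to arbitrary states. This shows that our lower bounds need the support condition in the definition of a rule.

**Proposition 1.** *Let $0<\beta\le1$ and $\mathcal U_{s,a}=\{r(s,a)\}\times\{q:\|q-p(s,a)\|_1\le\beta\}$, with no restriction on the support. With $\eta=\xi$ and $\theta=1/10$, the replanning agent loses at most $36\Delta$.*

*Proof.* Let $\gamma'=\gamma(1-\beta/2)$ and $H'=1/(1-\gamma')\le\min\{H,2/\beta\}$. The ball consists of the mixtures $(1-\frac\beta2)q'+\frac\beta2q''$ of distributions with $(1-\frac\beta2)q'\le p(s,a)$. The worst $q''$ is concentrated on a state of minimum value. Put
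$$e=w-w_0,\qquad x(w)=\tfrac{\gamma\beta}2H'\,(\min\Phi w-\min v^*).$$
Comparing $\mathcal T\Phi w$ with $\mathcal Tv^*$ and using (1), we get, for $s\in M(j)$,
$$\frac{x(w)}{H'}+\gamma'\min e-\xi\ \le\ (\mathcal T\Phi w)(s)-w_0(j)\ \le\ \frac{x(w)}{H'}+\gamma'\max e+\xi .$$

The Bellman equation gives $\max v^*\le\frac{\gamma\beta}2\min v^*+\gamma'\max v^*$, that is, $\max v^*\le-x(\mathbf 0)$. By (1), the bound $\min e\ge x(w)-\xi H'$ therefore holds at $w=\mathbf 0$. Repairs preserve it, by the left inequality and because they never increase $x(w)$. For valid $w$, the right inequality gives $\max e\le x(w)+2\xi H'$.

A planning step from a valid $w$ to $w'$ thus lowers each coordinate by at most $x(w)-x(w')+3\xi H'$. By (2) and $\frac{\gamma\beta}{2}H'\le1$, these decrements of $x$ total at most $W=3\Delta$. So the term $WR$ in (5) can be replaced by
$$3\Delta+3\xi H'(0.3+5\beta H)\le34\Delta .\qquad\square$$

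## 4. Algorithms

We give two methods. The first implements the planning step. The second uses a larger budget to reduce the loss further.

### 4.1. First Method

The representatives are queried once, at the start. Set
$$J_0=1+mH/\eta,\qquad n=\lceil(4/\theta)\ln(2J_0/\theta)\rceil,\qquad \ell=\lceil H\ln(4/\theta)\rceil .$$

**Algorithm 1** Planning step

Input: the current $w$, a state $s$, and $\eta$, $\theta$

1. While some representative is violated, repair at it.
2. Simulate $n$ independent nominal rollouts of $\pi_w$ from $s$, querying each state visited. After examining a state, a rollout stops with probability $1-\gamma$. It always stops after $\ell$ states.
3. If a rollout has visited a violated state, repair at one such state and go to step 1.
4. Otherwise, return $w$.

**Lemma 4.** *Algorithm 1 is a $\theta$-planning step. Over the entire run, the agent makes at most $m+(1+2mW/\eta)\,n\ell$ queries.*

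*Proof.* Each repair lowers some coordinate by more than $\eta$, and $w$ stays in $[-H,0]^m$. So a call terminates, after at most $J_0$ executions of step 2. Its output is valid and does not violate $s$.

A rollout finds a violated state with probability at least $u_w(s)-\gamma^\ell\ge u_w(s)-\theta/4$. The probability of returning a vector with $u_w(s)>\theta/2$ is therefore at most $J_0(1-\theta/4)^n\le\theta/2$. Hence $\mathbb Eu_w(s)\le\theta$.

By Lemma 1, at most $mW/\eta$ repairs occur after $w$ first becomes valid. Every execution of step 2 ends in a repair or a return, and every call after the first contains a repair. This gives the count. □

With $\eta=\xi$ we have $W/\eta=3H$. So (6) requires $O(mH^2\ln(2+mH/\xi))$ queries, and the frozen bound requires $\tilde O(mH^3)$. The number of backups computed while planning is polynomial in $m$, $H$, $1/\eta$ and $1/\theta$.

### 4.2. Second Method

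The second method applies the first to blocks of $k$ steps, with an exponentially small $\theta$.

**Theorem 2.** *Suppose that $\mathrm{KL}(q\|p(s,a))\le\beta$ for all $(r,q)\in\mathcal U_{s,a}$. Suppose also that every state has at most $b$ nominal successors over all actions, where $b\ge2$. For each integer $1\le k\le H$, some planner with budget $O\big((eb)^k\,mH^2\ln(2+mH/\xi)\big)$ has*
$$\mathrm{loss}=O\Big(\frac{\xi H}{k}\Big(1+\frac{\beta H}{k}\Big)\Big).$$

*Proof.* Form a robust MDP on $S$ with discount $\gamma^k$, whose actions are the $k$-step deterministic history-dependent policies. Each $k$-step test environment determines an expected discounted reward and a law of the final state. These pairs form the uncertainty sets.

By backward induction, the Bellman operator of this MDP is $\mathcal T^k$, so its optimal value is $v^*$. Lemma 1, inequality (5) and Lemma 4 used the reward range only through the invariance of $[-H,0]^S$, which still holds. They therefore apply with the same $J_0$ and with horizon
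$$H'=1/(1-\gamma^k)\le2H/k .$$
By the chain rule and data processing, each block has KL divergence at most $k\beta$.

Take $\eta=\xi$ and $\theta=e^{-k}/3$. For pair (b) of Lemma 2, we have $f(\theta)\le1/2$ and $\mathcal D\le\beta H'$. Lemma 3 gives $R\le1+2\beta H'$. By (5), the loss is at most $\xi H'(5+6\beta H')$.

By Lemma 4, planning uses $O(e^kmH^2\ln(2+mH/\xi))$ block queries, each of which costs at most $b^k$ original queries. The block model at the occupied state must now be paid for as well. We therefore stop querying after time $H\ln(2+H/\xi)$ and act arbitrarily from then on. This fits the budget and adds at most $\xi$ to the loss. □

## 5. Lower Bounds

In this section $c$ and $C$ denote positive universal constants, and $\Lambda=\ln(N+H)$.

**Theorem 3.** *Let $U$ be any uncertainty rule, with radius $\rho$. Let $N\ge1$, $\Lambda\le cH$ and $0<\epsilon\le1/H$. For every planner with budget $N$, there exist*

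- *a two-action robust MDP generated by $U$,*
- *a state aggregation with $O(H)$ cells and error at most $\epsilon$, and*
- *a stationary test environment,*

*such that*
$$\mathrm{loss}\ge c\,\frac{\epsilon H}{\Lambda}\Big(1+\frac{\rho H}{\Lambda}\Big).$$
*The nominal, robust and test problems have the same optimal action values.*

**Theorem 4.** *Under the hypotheses of Theorem 3, every frozen planner has an instance of the same kind on which the following holds.*

*(a) If $\rho H\ge C\Lambda$, then $\mathrm{loss}\ge c\,\epsilon H^2/\Lambda^2$.*

*(b) If $U$ is the 1-norm ball of radius $\beta\le1$ on the nominal support, then*
$$\mathrm{loss}\ge c\,\frac{\epsilon H}{\Lambda}\Big(1+\frac H\Lambda\min\{1,\beta H\}\Big).$$

Both theorems match Theorem 1 within a factor $O(\Lambda^2)$. Theorem 3 shows that keeping the loss at $O(\epsilon H)$ requires $N+H\ge\exp(\Omega(\sqrt{\rho H}))$. For the sets in Theorem 4(b) with $\beta=1/H$, replanning loses $O(\epsilon H)$, while every frozen planner can lose $\Omega(\epsilon H^2/\Lambda^2)$.

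For KL and $\chi^2$ balls, our instances have at most four successors per state. Theorem 2, with $k$ proportional to $\ln N$, then matches Theorem 3 up to a constant factor once $N\ge(mH\ln(2+1/\epsilon))^C$.

### 5.1. Signals in the transition noise

We first show that nature can use a small perturbation to transmit a key that the planner cannot guess.

An *$(n,\alpha,\lambda)$-signal* consists of a distribution $p$ with finite support $\Sigma$ and a finite set of keys. Each key $z$ has a set $E_z\subseteq\Sigma^n$ and distributions $q_{z,1},\dots,q_{z,n}\in U(p)$. We require that:

1. a word with independent letters drawn from $q_{z,1},\dots,q_{z,n}$ lies in $E_z$ with probability at least $\alpha$;
2. every word lies in $E_z$ for at most a fraction $\lambda$ of the keys.

**Lemma 5.** *Let $0<\lambda<1$.*

*(a) If $q\in U(p)$ and $D(p,q)>0$, there is an $(n,\frac12,\lambda)$-signal with $n=\lceil5/D(p,q)\rceil\,\lceil8\ln(1/\lambda)\rceil$.*

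*(b) The rule in Theorem 4(b) has a $(1,\beta/2,\lambda)$-signal.*

*Proof.* For (a), let $\ell=\lceil5/D(p,q)\rceil$ and $\nu=\lceil8\ln(1/\lambda)\rceil$. The keys are the strings in $\{0,1\}^\nu$. Send each bit as $\ell$ letters, drawn from $p$ for a zero and from $q$ for a one, and decode it by maximum likelihood. Each bit is decoded incorrectly with probability at most
$$\sum\min\{p^{\otimes\ell},q^{\otimes\ell}\}\le\Big(\sum\sqrt{pq}\Big)^\ell=(1-D(p,q)/2)^\ell\le1/8 .$$
Let $E_z$ contain the words whose decoding is within Hamming distance $\nu/4$ of $z$. Markov's inequality gives the first property. Hoeffding's inequality bounds the fraction in the second by $e^{-\nu/8}\le\lambda$.

For (b), let $p$ be uniform on at least $1/\lambda$ letters, and use the letters as keys. Take $E_z=\{z\}$ and $q_{z,1}=(1-\frac\beta2)p+\frac\beta2\delta_z$. □

### 5.2. The hard instances

The agent repeatedly chooses one of $K$ rooms. One room is good, because a password ends all costs there. The other rooms contain traps, which nature triggers by sending a key. A trap charges immediately the cost that would otherwise be spread over the horizon, and forces the agent to choose again.

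**Parameters.** Let $K=2^k$ lie in $[16H,32H)$. Let $h\ge2$ be the smallest integer with $K2^{h-1}\ge16N$. Then
$$K2^h\le128(N+H),\qquad k,h=O(\Lambda). \tag{7}$$
For small enough $c$, the assumption $\Lambda\le cH$ gives $k,h\le H/100$. Fix a signal with $\lambda=1/(32N)$, and put
$$B=2\epsilon H/h\le1,\qquad v_0=-\gamma^k(1-\gamma^h)B,\qquad G=B+\gamma v_0 .$$
We have $|v_0|\le Bh/H=2\epsilon\le B/100$, and hence $B/2\le G\le B$.

**States.** A state consists of a *memory* $g\in\{\varnothing\}\cup\Sigma^n$ and a position. A position is one of the following:

- a *tree node*, which is a binary string of length less than $k$;
- a triple $(i,y,x)$, with a *room* $i\in\{0,1\}^k$, a register $y\in\{0,1\}^h$, and a word $x$ over $\Sigma$ of length at most $n$.

The initial state is the root of the tree, with empty memory.

**Hidden data.** There is a good room $i^*$, a password $y^*\in\{0,1\}^h$ whose first bit is 1, and a key $z_i$ for each room $i$.

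**Nominal dynamics.** The actions are $0$ and $1$. The memory changes only in case 3.

1. At a tree node, the reward is $0$ and the action is appended to the string. If the result $i$ has length $k$, the next position is $(i,0^h,\varnothing)$.
2. A state with $(i,y)=(i^*,y^*)$ is absorbing, with reward $0$.
3. A state in a room $i\ne i^*$ is a *trap* if $g\in E_{z_i}$ or $x\in E_{z_i}$. Its reward is $-G$, and the next position is the root. The memory is kept if $g\in E_{z_i}$, and becomes $x$ otherwise.
4. At any other room state, the reward is $-B/H$ and action $a$ changes the register to $(y_2,\dots,y_h,a)$. If $|x|<n$, a letter drawn from $p$ is appended to $x$. Otherwise $x$ is emptied.

**Test environment.** In each room $i\neq i^*$, the $l$-th letter of $x$ is drawn from $q_{z_i,l}$. All other transitions are nominal.

**Aggregation.** There is one cell for each tree node and one for each room, so $m=2K-1$. Neither $S$ nor $\Phi$ depends on the hidden data.

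**Lemma 6.** *The nominal, robust and test problems have the same optimal action values. The value $v^*$ lies in $[-B,0]$, does not depend on $g$ or $x$, and varies by at most $2\epsilon$ on each cell. Moreover, $v^*(s_0)=v_0$.*

*Proof.* Let $t(y)\le h$ be the least number of actions that turn $y$ into $y^*$. Since $y^*$ begins with 1, we have $t(0^h)=h$. Define
$$v=-(1-\gamma^{t(y)})B\ \text{ in room } i^*,\qquad v=-B\ \text{ in every other room}.$$
At a tree node, let $v$ be $\gamma$ times the larger value of its two successors. The value at the root is then $v_0$.

This function is constant on the support of every $p(s,a)$, so all three problems give it the same backups. It remains to check the Bellman equation in the rooms. In room $i^*$ it holds at the password states, and elsewhere the best action lowers $t(y)$ by exactly one. In the other rooms it follows from
$$-B/H-\gamma B=-B,\qquad -G+\gamma v_0=-B .$$
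Thus $v=v^*$. It is constant on every cell except room $i^*$, where it lies in $[-2\epsilon,0]$. □

Call $-\sum_t\gamma^tr_t$ the *cost* of a run. All of its terms are nonnegative, and
$$\mathrm{loss}\ge\mathbb E[\mathrm{cost}]-B/100. \tag{8}$$

Draw $(i^*,y^*)$ uniformly, independently of the keys. It suffices to bound the loss on average over the hidden data. Let $T=\lfloor H\rfloor$, so that $\gamma^T\ge1/4$.

We compare the real run with a *decoy run*, which uses the same keys and the same random bits for the planner and the transitions. In the decoy there is no password. Room $i^*$ is an ordinary room with key $z_{i^*}$, in both the model and the test environment. The decoy run is therefore independent of $(i^*,y^*)$.

Consider two events in the decoy run up to time $T$:

- $F_1$: the agent enters room $i^*$, or queries a state with $(i,y)=(i^*,y^*)$;
- $F_2$: the agent queries a trap of room $i^*$.

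If neither occurs, the two runs agree through time $T$. By independence,
$$\Pr(F_1\mid\text{decoy run, keys})\le\frac TK+\frac N{K2^{h-1}}\le\frac18 . \tag{9}$$

By time $T$, the decoy has either visited a trap or spent at least $H/2$ steps in a room. So its cost through time $T$ is always at least $B/8$.

### 5.3. General planners

*Proof of Theorem 3.* If $\rho>0$, use Lemma 5(a) with a pair satisfying $D(p,q)\ge\rho/4$. Then $n=O(\Lambda/\rho)$. For KL and $\chi^2$ balls, the binary pair of Section 2.2 qualifies. If $\rho=0$, use one letter, one key, $n=1$ and $E_z=\emptyset$.

Draw the keys independently and uniformly. On $F_2\setminus F_1$, the runs agree until the first query of a trap of room $i^*$. So the real run also queries a state whose memory or word lies in $E_{z_{i^*}}$. Given $i^*$, the real run is independent of $z_{i^*}$, because that key is never used in it. Hence
$$\Pr(F_2\setminus F_1)\le2N\lambda=1/16 .$$
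Together with (9), this shows that the runs agree with probability at least $13/16$. For $\rho=0$, the theorem now follows from (8).

Let $\rho>0$. In the decoy, a passage from the root back to the root consists of $k$ tree steps and a sequence of attempts to send the key. Each attempt takes at most $n+1$ steps and ends in a trap with conditional probability at least $1/2$. The expected length of a passage is thus at most
$$\tau=k+2(n+1)=O(\Lambda/\rho).$$

Put $J=\lfloor H/(2\tau)\rfloor$. By Markov's inequality, the decoy visits $J$ traps by time $T$ with probability at least $1/2$. Each of them costs at least $\gamma^TG\ge B/8$. The real run therefore has
$$\mathbb E[\mathrm{cost}]\ge\Big(\frac12-\frac3{16}\Big)\frac B8\max\{1,J\}.$$
Now use (8), together with $B\ge c\epsilon H/\Lambda$ and $\max\{1,J\}\ge c(1+\rho H/\Lambda)$. □

### 5.4. Frozen planners

Against a frozen planner, nature needs to send a key only once.

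*Proof of Theorem 4.* For (a), use the signal from the previous proof. For (b), use Lemma 5(b). In both cases $n+1\le H/4$, provided that $C$ is large enough. Give all rooms the same uniformly random key $z$.

Let $F_2'\supseteq F_2$ be the event that the decoy run queries any trap. Until that happens, the answers to its queries do not depend on $z$. So $\Pr(F_2')\le2N\lambda=1/16$. This event is determined before the first action.

Condition on $z$ and on the query phase, and let $J=\lfloor H/(4(n+1))\rfloor\ge H/(16n)$. One of the first $J$ attempts to send the key succeeds with probability at least
$$1-(1-\alpha)^J\ge\tfrac12\min\{1,\alpha J\}.$$
In that case the first trap occurs by time $H/2-1$. From then on the memory lies in $E_z$, so the entrance of every room is a trap. The decoy visits a trap every $k+1$ steps, and its cost through time $T$ is at least $BH/(16(k+1))$.

By (9), the real run has
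$$\mathbb E[\mathrm{cost}]\ge\frac78\cdot\frac{15}{16}\,\max\Big\{\frac B8,\ \frac{BH}{32(k+1)}\min\{1,\alpha J\}\Big\}.$$
In case (a) we have $\alpha J\ge1/2$, and in case (b) we have $\alpha J\ge\beta H/32$. Both claims follow from (7) and (8). □

### 5.5. States in Euclidean space

Kernel-based methods are usually applied to points of $\mathbb R^d$, where refining a grid reduces $\epsilon$. We now determine the cost of reaching a prescribed loss $\delta$.

Fix a rule $U$ of radius $\rho$. Consider all robust MDPs generated by $U$ whose state space is a finite subset of $[0,1]^d$, of any size, and whose $v^*$ is 1-Lipschitz in the sup norm. Let $N^*$ be the least budget that guarantees loss at most $\delta$ on this class. Let $N^*_{\rm fr}$ be the least such budget for frozen planners. The planner may use any representation.

**Theorem 5.** *For each $d$ there is $c_d>0$ with the following property. Let $\Lambda_0=\ln(H/\delta)$, and suppose that $1\le\Lambda_0\le c_dH$ and $\delta\Lambda_0^2\le c_d/H$. Then*
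$$\frac{c_d}{\Lambda_0^{2d}}\Big(\frac{H(1+\rho H)}{\delta}\Big)^d\le N^*\le\frac{H^2\Lambda_0}{c_d}\Big(\frac{H(1+\rho H)}{\delta}\Big)^d .$$
*If also $\rho H\ge\Lambda_0/c_d$, then*
$$\frac{c_d}{\Lambda_0^{2d}}\Big(\frac{H^2}{\delta}\Big)^d\le N^*_{\rm fr}\le\frac1{c_d}\Big(\frac{H^2}{\delta}\Big)^d .$$

*Proof.* A grid of side $2\epsilon$ gives an aggregation with error at most $\epsilon$ and at most $\lceil1/(2\epsilon)\rceil^d$ cells. For the first upper bound, take $\epsilon=\delta/(6H(1+5\rho H))$ and apply (6) and Lemma 4.

For the second, query only the representatives and compute a valid $w$ with $\eta=\xi$. By (2), the policy $\pi_w$ loses at most $\Delta+WH\le8\epsilon H^2$. Take $\epsilon=\delta/(8H^2)$.

For the first lower bound, suppose that a budget $N\ge1$ suffices. We may assume that $N\le(3H^2/\delta)^d$, so that $\Lambda=O_d(\Lambda_0)$. Set
$$\epsilon=\frac{C_d\,\delta\Lambda_0^2}{H(1+\rho H)},$$
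with $C_d$ so large that the bound in Theorem 3 exceeds $\delta$. For small enough $c_d$, the hypotheses of that theorem hold, $H\ge32$, and
$$B\le\epsilon H\le\frac1{128H}\le\frac1{4K}.$$

We try to embed the hard instances in the cube. Give each of the $2K-1$ cells its own slab of width $1/(4K)$, and leave gaps of the same width between slabs. Each slab contains at least $(4\epsilon)^{-d}/(4K)$ cubes of side $\epsilon$ at mutual distance at least $2\epsilon$.

Suppose that $512(N+H)\le(4\epsilon)^{-d}$. By (7), each pair $(i,y)$ can then be given its own cube in the slab of room $i$. Place the states with that pair at distinct points of the cube. Place the states of each tree node at distinct points of its slab. This placement does not depend on the hidden data.

By Lemma 6, $v^*$ is constant on each cube and on each tree slab. It varies by at most $2\epsilon$ within a room's slab, and by at most $B$ overall. It is therefore 1-Lipschitz, which contradicts the choice of $N$.

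Hence $512(N+H)>(4\epsilon)^{-d}$. Since $(4\epsilon)^{-d}\ge32H^2\ge1024H$, we conclude that $N\ge(4\epsilon)^{-d}/1024$. The frozen lower bound follows in the same way from Theorem 4(a), with $\epsilon=C_d\delta\Lambda_0^2/H^2$. □

Up to a factor $H^2$ and logarithms, mismatch thus raises the cost of planning from $(H/\delta)^d$ to $(H(1+\rho H)/\delta)^d$. For frozen policies, a radius of order $\Lambda_0/H$ already raises it to $(H^2/\delta)^d$, the cost of ordinary value iteration on a grid.

Three points remain open. We have not closed the factor $H^2$ in the bounds on $N^*$. When $\rho H$ is below order $\Lambda$, we have determined the frozen loss throughout the range only for 1-norm balls. Finally, our upper bounds use exact one-step queries, and we have not analyzed the cost of estimating those backups from samples.
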